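# Noisy blackboxes with adaptive precision: a short convergence proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** DpMads and MpMads are direct-search algorithms for blackboxes whose outputs carry a Gaussian noise of adjustable standard deviation. The main theorem of Alarie, Audet, Bouchet and Le Digabel (arXiv:1911.05846) asserts that they almost surely produce a Clarke stationary refined point. That theorem cannot be proved at full strength, because it is false: admissible instances of both algorithms fail with positive probability on $f(x)=(x-5)^2$. This work gives a short proof of a corrected theorem. The correction asks that the noise be small relative to the poll steps, adds a mild condition for objectives with tied values, and makes the requirement on poll directions explicit. The proof writes each estimation error as a Brownian motion read at the variance of the estimate. After one lemma on Brownian paths, the analysis is deterministic.

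**Keywords:** blackbox optimization, direct search, adaptive precision, Clarke stationarity, Brownian motion, counterexample.

## 1 Introduction

The subject of this work is the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is accessible only through Gaussian observations whose standard deviation is chosen by the user. Alarie, Audet, Bouchet and Le Digabel [1] solve it with two variants of Mads [6], named DpMads and MpMads, which raise the precision whenever a statistical comparison is inconclusive.

Their Theorem 3.9 states that, if $f$ has bounded level sets, there is almost surely a refined point at which all Clarke directional derivatives are non-negative. All references below are to the arXiv text. The journal version [2] was not consulted, and nothing is claimed about it. Three lines of earlier work bear on this statement.

The first line ties the evaluation error to the step length. Anderson and Ferris [3], Polak and Wetter [16], and Chen and Kelley [8] do so for direct search. Shashaani, Cartis and Dzahini [19] use such a rule, with a logarithmic factor, in a pathwise analysis of a trust-region method. The main condition added below belongs to this line and is not a new idea.

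The second line demands a sufficient decrease and studies a supermartingale, as in StoMads [7] and in [10, 15, 17]. These results do not cover the algorithms of [1], which accept a simple decrease and reuse all past observations.

The third line studies failure. Arnold and Beyer [4] analyse how an incumbent with a lucky estimate slows down an evolution strategy. Huang and Zhang [12] prove that a probabilistic direct search can fail because its steps are summable. The counterexample given here combines these two mechanisms.

The present work refutes Theorem 3.9 of [1] and proves a corrected form of it. The proof borrows two classical devices: reading Gaussian sums on a Brownian path [18], and drawing all the noise before the run starts [13, Chapter 4]. Bounding every error the algorithm might select, regardless of its choices, is also the approach of Zhou and Jiang [20] for random search. Section 2 recalls the algorithms and states the added conditions. Section 3 contains the proof, and Section 4 the counterexample.

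## 2 The two algorithms and their precision

### 2.1 Notations

An observation at $x$ with standard deviation $\sigma$ has law $\mathcal N(f(x),\sigma^2)$ given the past. The *cache* stores all observations. If those made so far at $x$ have values $\lambda_i$ and standard deviations $\sigma_i$, the current *weight*, *estimate* and *standard deviation* of $x$ are
$$w(x)=\sum_i\sigma_i^{-2},\qquad \hat f(x)=\frac1{w(x)}\sum_i\lambda_i\sigma_i^{-2},\qquad \hat\sigma(x)=w(x)^{-1/2}.\tag{1}$$
The last two are written $f^k(x)$ and $\sigma^k(x)$ at the end of iteration $k$. The distinct evaluated points are $y_0,y_1,\dots$, in order of first evaluation.

An *incumbent* is a minimiser of $\hat f$ over the cache, or the starting point $x_*^0$ while the cache is empty. This is the definition used in the text and proofs of [1], although Line 16 of its Algorithm 2 mentions only the poll set.

A *precision index* $r^k$ sets the requested standard deviation $\sigma^k=\rho(r^k)$. The function $\rho$ is positive, decreasing, bounded by $\sigma_{max}<\infty$, and tends to $0$ at $+\infty$. Two thresholds satisfy $0<\beta_\ell\le 1/2$ and $\beta_\ell\le\beta_u\le1$. With $\Phi$ the standard normal distribution function, let $a=-\Phi^{-1}(\beta_\ell)\ge0$.

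### 2.2 DpMads and MpMads

Initially $r^1=0$ and the frame size is $\delta_p^1=1$. The mesh size is $\delta_m^k=\min\{\delta_p^k,(\delta_p^k)^2\}$. Iteration $k\ge1$ has three steps.

1. **Search.** Make finitely many observations, possibly none, at cached points or on the mesh $x_*^{k-1}+\delta_m^k\mathbb Z^n$. The resulting incumbent $x_s^k$ is the *centre*.
2. **Poll.** Choose a positive basis $\mathcal D^k\subset\delta_m^k\mathbb Z^n$ whose vectors satisfy $\|d\|_\infty\le\delta_p^k$. The *candidates* are the points $x_s^k+d$ with $d\in\mathcal D^k$. The centre and the candidates are said to be *polled*. Observe each polled point with $\hat\sigma>\sigma^k$ so as to reach $\hat\sigma\le\sigma^k$. Let $x_c^k$ be a candidate with least estimate. The iteration is a *success* if $f^k(x_c^k)<f^k(x_s^k)$, and a *failure* otherwise.
3. **Update.** Compute
$$p^k=\Phi\left(\frac{f^k(x_s^k)-f^k(x_c^k)}{\sqrt{\sigma^k(x_s^k)^2+\sigma^k(x_c^k)^2}}\right).$$
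Double the frame size after a success with $p^k>\beta_u$, halve it after a failure with $p^k<\beta_\ell$, and keep it otherwise. Choose $r^{k+1}$, and let $x_*^k$ be an incumbent.

DpMads obeys condition $C_{\rm Dp}$: if $p^k\in[\beta_\ell,\beta_u]$, then $r^{k+1}>r^k$. MpMads obeys $C_{\rm Mp}$, which also requires $r^{k+1}=r^k$ in the other case.

The formula for $p^k$ gives the following rule.

> **Halving rule.** Suppose that after the poll all polled points have $\hat\sigma\le s$, and that the estimate of every candidate exceeds that of the centre by more than $2as$. Then the frame size is halved.

As in [6], a *refined point* is a limit $x_*$ of centres $x_s^k$ along a sequence of failures with $\delta_p^k\to0$. A *refining direction* for $x_*$ is a limit of vectors $d^k/\|d^k\|_2$, with $d^k\in\mathcal D^k$, along such a sequence. As in the proof in [1], set
$$f^\circ(x;d)=\limsup_{y\to x,\ t\searrow0,\ v\to d}\frac{f(y+tv)-f(y)}{t}.$$
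This is the Clarke derivative [9] when $f$ is Lipschitz near $x$.

### 2.3 Two additional conditions

Three quantities describe iteration $k$:

- $h^k$ is the minimum of $1$ and the lengths $\|d\|_2$, $d\in\mathcal D^k$;
- $\nu^k$ is $k$ plus the number of points evaluated by the end of the iteration;
- $\bar\sigma^k$ is the maximum of $\sigma^k$ and the standard deviations used by its Search at new points.

The first condition is
$$C_{\rm Step}:\qquad \bar\sigma^k\sqrt{\log\nu^k}\,/\,h^k\longrightarrow0 .$$
In both implementations of [1] the Search visits no new point. Then $\bar\sigma^k=\sigma^k$ and $k\le\nu^k\le(2n+2)k$, so the condition reads $\sigma^k\sqrt{\log k}=o(h^k)$.

The second condition, $C_{\rm Tie}$, holds if $f$ takes distinct values at distinct evaluated points. It also holds if some integer $C\ge1$ satisfies, for all $k$ and all evaluated $x$,
$$\sigma^k/C\le\sigma^{k+1}\le C\sigma^k\qquad\text{and}\qquad\sigma^k(x)\ge\min_{i\le k}\sigma^i/C.\tag{2}$$
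Thus the precision changes gradually, and no estimate is much more precise than was ever requested.

### 2.4 Enforcing the conditions in practice

Take the function $\rho$ of [1, Section 2.4], whose logarithm is Lipschitz, and an update of $r$ with bounded increments that obeys $C_{\rm Dp}$. Let the poll add the least weight that meets the request, so that it never raises a weight above $2(\sigma^k)^{-2}$. Let the Search, if enabled, make one observation with standard deviation $\sigma_s^k=\rho(r^k-r_s)$ at some cached points having $\hat\sigma>\sigma_s^k$, where $r_s$ is a constant. After each update, raise $r^{k+1}$ if needed, just enough to obtain
$$\sigma^{k+1}\le\min\{1,\delta_m^{k+1}\}/\log(k+2).\tag{3}$$

This safeguard preserves $C_{\rm Dp}$ and still allows the precision to decrease. It gives $C_{\rm Step}$ because $h^k\ge\min\{1,\delta_m^k\}$. The bound in (3) shrinks by a factor of at most $8$ per iteration, which gives the first part of (2). The second part holds because no observation of iteration $k$ raises a weight above a fixed multiple of $(\sigma^k)^{-2}$.

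## 3 Convergence analysis

Throughout this section $f$ has bounded level sets and the algorithm never stops. Four standard facts [11, 14] about a standard Brownian motion $b$ are used.

- *Invariance.* The processes $v\mapsto v\,b(1/v)$, extended by $0$ at $v=0$, and $v\mapsto b(s^2v)/s$, for $s>0$, are standard Brownian motions.
- *Maximal inequality.* For $t,\lambda>0$, $\mathbb P(\max_{v\le t^2}|b(v)|>\lambda t)\le2e^{-\lambda^2/2}$.
- *Support.* If $\phi$ is continuous and $\phi(0)=0$, then $\mathbb P(\max_{[0,1]}|b-\phi|\le1)>0$.
- *Blumenthal's law.* Consider finitely many independent Brownian motions. An event determined by their restrictions to $[0,t]$, for every $t>0$, has probability $0$ or $1$.

### 3.1 Technical lemmas

The first lemma separates the noise from the decisions of the algorithm.

**Lemma 3.1 (Errors are Brownian motions read at the variance).** *The run can be realised with independent standard Brownian motions $b_0,b_1,\dots$ such that every evaluated point satisfies, at every moment,*
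$$\hat f(y_j)=f(y_j)+b_j\big(\hat\sigma(y_j)^2\big).$$

*Proof.* Take independent Brownian motions $B_j$, independent of any randomness internal to the algorithm. Let $w_j$ be the current weight of $y_j$, initially $0$. Answer a request at $y_j$ with standard deviation $\sigma$ by
$$f(y_j)+\sigma^2\big(B_j(w_j+\sigma^{-2})-B_j(w_j)\big).$$
Given the past, $j$ and $\sigma$ are fixed. By independence of increments and induction on the number of requests, the unused paths $B_i(w_i+\cdot)-B_i(w_i)$ are independent Brownian motions given the past. The answer therefore has the required law $\mathcal N(f(y_j),\sigma^2)$.

The sum in (1) telescopes, so $\hat f(y_j)=f(y_j)+B_j(w_j)/w_j$. Set $b_j(v)=vB_j(1/v)$. ∎

The second lemma does not involve the algorithm.

**Lemma 3.2 (Brownian paths are small and break ties).** *Almost surely, both statements hold.*

*(a) For every large enough integer $\nu$, all $j<\nu$ and all $\sigma\in[0,1]$,*
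$$|b_j(\sigma^2)|\le6(\sigma+8^{-\nu})\sqrt{\log\nu}.$$

*(b) For all positive integers $J,K,Q$, there are arbitrarily small $s>0$ such that*
$$|b_j(\sigma^2)-jKs|\le s\qquad\text{for all } j<J \text{ and } \sigma\in[s/Q,s].$$

*Proof.* (a) Apply the maximal inequality with $\lambda=3\sqrt{\log\nu}$ to each $j<\nu$ and each $t=2^{-i}$, $0\le i\le3\nu$. The total failure probability is at most $2\nu(3\nu+1)\nu^{-9/2}$, which is summable in $\nu$. The Borel–Cantelli lemma gives the result, since each $\sigma\in[0,1]$ satisfies $\sigma\le t\le2\sigma+8^{-\nu}$ for one such $t$.

(b) By scaling, the probability of the displayed event does not depend on $s$. It is positive, by independence and the support property with $\phi_j(v)=jK\min\{1,Q^2v\}$. Hence, with positive probability, the event occurs for infinitely many $s\in\{1,\frac12,\frac13,\dots\}$. By Blumenthal's law this probability is $1$. There are only countably many triples $(J,K,Q)$. ∎

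### 3.2 Convergence theorems

Fix a run for which the two statements of Lemma 3.2 and $C_{\rm Step}$ hold. No probability is computed in the rest of this section.

Put $\varepsilon^k=6(\bar\sigma^k+8^{-\nu^k})\sqrt{\log\nu^k}$. Since $\delta_p^k\ge2^{1-k}$, one has $4^{-\nu^k}\le h^k\le1$, and so $\varepsilon^k/h^k\to0$. By Lemma 3.2(a), for large $k$, any point $y$ evaluated by the end of iteration $k$ satisfies
$$|\hat f(y)-f(y)|\le\varepsilon^k\quad\text{at every moment at which }\hat\sigma(y)\le\bar\sigma^k.\tag{4}$$

**Theorem 3.3 (The incumbents remain bounded).** *The incumbents, and the points $x_c^k$ of successful iterations, form a bounded set.*

*Proof.* A point first evaluated in a step of iteration $k$ has $\hat\sigma\le\bar\sigma^k$ from the end of that step onwards. By (4), all but finitely many points therefore have an error of at most $1$ at the end of every step. Each remaining point has a bounded error, because $b_j$ is continuous. Let $E$ bound all these errors.

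After the first iteration, an incumbent $x$ satisfies $\hat f(x)\le\hat f(y_0)$, so $f(x)\le f(y_0)+2E$. A success gives $f(x_c^k)\le f(x_s^k)+2E$. The level sets are bounded, and the result follows. ∎

The next proof finds a stretch of iterations during which the algorithm behaves like a deterministic search without ties.

**Theorem 3.4 (The frame becomes arbitrarily small).** *If $C_{\rm Tie}$ also holds, then $\liminf_k\delta_p^k=0$.*

*Proof.* Suppose not. The mesh sizes are powers of $2$ with a least value $\delta$, so all evaluated points lie in $x_*^0+\delta\mathbb Z^n$. When a frame size $\delta_p^k\ge1$ is doubled, $\delta_p^k=\delta_m^k\le\|x_c^k-x_s^k\|_\infty$, which is bounded by Theorem 3.3. Thus $\log_2\delta_p^k$ stays in an interval of some integer length $H$. The polled points form a bounded subset of a lattice, so they are among $y_0,\dots,y_{J-1}$ for some $J$.

Let $L=H+2J+1$ and fix an integer $K>2+2a$. There exist $s>0$, numbers $g_0,\dots,g_{J-1}$ pairwise at least $Ks$ apart, and a *window* of $L$ consecutive iterations, with the following property. Once $y_j$ has been polled in the window, and until the window ends,
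$$\hat\sigma(y_j)\le s\qquad\text{and}\qquad|\hat f(y_j)-g_j|\le s.\tag{5}$$
They are obtained as follows, in the two cases of $C_{\rm Tie}$.

- If the values $f(y_j)$ are distinct, take $g_j=f(y_j)$, a small $s$ and a late enough window, and use (4).
- If (2) holds, take $s<\sigma^1$ from Lemma 3.2(b) with $Q=C^{2L+1}$, and set $g_j=f(y_j)+jKs$. These numbers are at least $Ks$ apart when $s$ is small. Start the window at the first iteration with $\sigma^k\le s/C^L$. By (2), $\sigma^k\in[s/C^{2L},s]$ throughout the window, and no $\hat\sigma$ falls below $s/Q$ before it ends. This gives (5).

Consider an iteration of the window whose polled points were all polled earlier in the window. Let $y_i$ be its centre and $y_j$ any candidate. The centre minimises $\hat f$ before the poll, so (5) gives $g_j-g_i\ge-2s$, and hence $g_j-g_i\ge Ks$. After the poll, (5) gives
$$\hat f(y_j)-\hat f(y_i)\ge(K-2)s>2as.$$
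By the halving rule, this iteration halves the frame size.

At most $J$ iterations of the window are not of this kind. Over the window, $\log_2\delta_p$ thus drops by at least $L-2J>H$, a contradiction. ∎

**Theorem 3.5 (Refined points exist and satisfy the optimality conditions).** *Let $f:\mathbb R^n\to\mathbb R$ have bounded level sets. Outside an event of probability zero, a run of DpMads or MpMads that satisfies $C_{\rm Step}$ and $C_{\rm Tie}$ has a refined point. Moreover, each of its refined points $x_*$ satisfies $f^\circ(x_*;d)\ge0$ for every refining direction $d$. If these directions are dense in the unit sphere, then*
$$f^\circ(x_*;d)\ge0\qquad\text{for every unit vector } d.$$

*Proof.* Let $R$ be the set of iterations that bring the frame size to a new minimum. They are failures, and Theorem 3.4 shows that $R$ is infinite, with $\delta_p^k\to0$ along $R$. Their centres are bounded, so they accumulate at a refined point.

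At a failure, $f^k(x_s^k+d^k)\ge f^k(x_s^k)$ for every $d^k\in\mathcal D^k$. For large $k$, (4) then gives
$$\frac{f(x_s^k+d^k)-f(x_s^k)}{\|d^k\|_2}\ge-\frac{2\varepsilon^k}{h^k}\longrightarrow0.$$
Hence $f^\circ(x_*;d)\ge0$ for every refining direction $d$. The refining directions of $x_*$ form a closed set, by a diagonal argument, which gives the last statement. ∎

Density of the refining directions is taken for granted in [1], just before Theorem 3.9. It is automatic for $n=1$. For $n\ge2$ it depends on the choice of $\mathcal D^k$, and the following rule, in the spirit of the covering step of [5], secures it.

At iteration $k$, choose a unit vector $u^k$ that maximises the distance from $(x_s^k,u^k)$ to the set of pairs $(x_s^i,u^i)$ with $i\in R$ and $i<k$. Any unit vector will do if this set is empty. Let $\mathcal D^k$ contain the vector $\delta_p^ku^k/\|u^k\|_\infty$ rounded to $\delta_m^k\mathbb Z^n$.

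The pairs are bounded, so the maximal distance tends to $0$ along $R$, as does the relative rounding error. Let $x_*$ be an accumulation point of $(x_s^k)_{k\in R}$. For every unit vector $u$, the pair $(x_*,u)$ lies in the closure of the pairs indexed by $R$. It is an accumulation point of them for all but countably many $u$, and each such $u$ is a refining direction.

In summary, DpMads with this rule and the settings of Section 2.4 almost surely has a refined point with $f^\circ(x_*;d)\ge0$ for all unit vectors $d$. The only assumption on $f$ is that its level sets are bounded.

## 4 A counterexample to the original statement

The hypotheses listed for Theorem 3.9 at the end of [1, Section 3] are these:

- $f$ is finite everywhere and has bounded level sets;
- $\inf\rho=0$ and $\sigma_{max}<\infty$;
- $0<\beta_\ell\le1/2$;
- $C_{\rm Dp}$ holds.

The last step of the proof in [1] replaces a difference quotient by its numerator. For a continuous $f$ that numerator tends to $0$ at any point, stationary or not. The following example shows that this gap cannot be filled.

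### 4.1 The instance

Let $n=1$, $f(x)=(x-5)^2$, $x_*^0=0$ and $\sigma_{max}=1$. The Search makes no observation. Every observation has standard deviation $1$, and the poll brings each polled point up to $\lceil(\sigma^k)^{-2}\rceil$ observations. The starting point is observed first, so $y_0=0$.

Take $\mathcal D^k=\{\pm d^k\}$, where $d^k$ is the largest multiple of $\delta_m^k$ in $(0,\delta_p^k]$ for which both candidates are new points. If there is none, take $d^k=\delta_p^k$.

Set $r^{k+1}=r^k+1$ when $p^k\in[\beta_\ell,\beta_u]$. The two variants are completed as follows.

- **(D)** Otherwise $r^{k+1}=r^k-1$. The function $\rho$ is arbitrary, and may be that of [1, Section 2.4]. This is an instance of DpMads.
- **(M)** Otherwise $r^{k+1}=r^k$. The function $\rho$ satisfies $\rho(r)\sqrt{\log r}\to\infty$, for example $\rho(r)=(\log r)^{-1/4}$ for large $r$. This is an instance of MpMads.

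All the hypotheses above hold, and both unit directions are polled at every iteration.

### 4.2 Failure with positive probability

**Theorem 4.1 (Lucky estimates can freeze the search).** *In both variants and for all thresholds $\beta_\ell,\beta_u$, there is a positive probability that every evaluated point lies in $[-4,4]$. On this event, every accumulation point $x_*$ of the incumbents satisfies $f^\circ(x_*;1)\le-2$.*

*Proof.* Let $N_k=\lceil\rho(0)^{-2}\rceil$ in (D) and $N_k=\lceil\rho(k)^{-2}\rceil$ in (M). This sequence is non-decreasing and $N_k=o(\log k)$. Put $M=85+2a$.

Draw in advance independent standard normal variables $\xi_{j,i}$, and use $\xi_{j,i}$ as the noise of the $i$-th observation at $y_j$. Call $j$ *$k$-lucky* if $\xi_{j,i}\le-M$ for all $i\le N_k$. Call a pair $(j,N)$ *low* if the mean of $\xi_{j,1},\dots,\xi_{j,N}$ is at most $-4$. Let $O_j$ be the number of low pairs with first index $j$.

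*An event of positive probability.* For an integer $k_0\ge10$, consider three events:

- $A_1$: $O_1+\dots+O_m\le m/20$ for every $m\ge1$;
- $A_2$: for every $k>k_0$, some $j\in\{1,\dots,k\}$ is $k$-lucky;
- $A_3$: the index $0$ is $k_0$-lucky.

The $O_j$ are independent, identically distributed and non-negative, with $\mathbb E\,O_j\le\sum_{N\ge1}e^{-8N}<10^{-3}$. For such variables, the maximal ergodic inequality [11] states that
$$\mathbb P\Big(\sup_m\frac{O_1+\dots+O_m}{m}>\lambda\Big)\le\frac{\mathbb E\,O_1}{\lambda}\qquad(\lambda>0).$$
Hence $\mathbb P(A_1)\ge0.98$.

The probability that no $j\in\{1,\dots,k\}$ is $k$-lucky is at most $\exp(-k\,\Phi(-M)^{N_k})=\exp(-k^{1-o(1)})$, which is summable. Fix $k_0$ so large that $\mathbb P(A_2)\ge1/2$ and $N_k\le k/20$ for all $k>k_0$. The event $A_3$ has positive probability and is independent of $A_1\cap A_2$. The three events thus hold together with positive probability. Assume that they do.

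*Claim.* For every $k$, all candidates of the first $k$ iterations are new points, and at most $k/4$ of these iterations do not halve the frame size.

By $A_1$, $O_1=\dots=O_{18}=0$, so every estimate at $y_1,\dots,y_{18}$ exceeds $-4$. By $A_3$, the estimate at $y_0$ is below $-4-2a$ while $y_0$ has at most $N_{k_0}$ observations. The halving rule with $s=1$ then shows that each iteration $k\le9$ has centre $0$, has the new candidates $\pm2^{1-k}$, and halves the frame size.

Let $k\ge10$, and assume the claim for all smaller indices. For each $i\le k$ it gives $\delta_p^i\le2^{-(i-1)/2}$, and also $r^i\le0$ in (D). In (M), $r^i\le i$ always holds. Three facts follow.

1. Up to the end of iteration $i\le k$, no point has more than $N_i$ observations.
2. Each candidate is within $\delta_p^i$ of its centre, and $\sum_{i\ge1}2^{-(i-1)/2}<4$. So all points evaluated up to iteration $k$ lie in $[-4,4]$, where $0\le f\le81$.
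3. There are $1/\delta_p^k\ge2^{(k-1)/2}>2k-2$ possible lengths $d^k$. Each of the $2k-2$ cached points other than the centre excludes at most one. So the candidates of iteration $k$ are new.

For $2\le i\le k$, the cache at the start of iteration $i$ consists of $y_0,\dots,y_{2i-2}$, and one of these indices is $i$-lucky. By facts 1 and 2, the estimate of the centre before the poll is at most $81-M=-4-2a$. By the halving rule, an iteration that does not halve the frame size is therefore of one of two types.

- A candidate $y_j$ ends the poll with $N$ observations and an estimate of at most $-4$. Then $(j,N)$ is low.
- The centre $y_j$, which had $N$ observations, receives more, and its estimate rises above $-4-2a$. Again $(j,N)$ is low.

A low pair accounts for at most one iteration of each type, because candidates are new and observation counts only increase. By $A_1$, the pairs with $1\le j\le2k$ account for at most $2\cdot2k/20=k/5$ iterations.

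The index $j=0$ can occur only in the second type. By $A_3$ it does not occur if $k\le k_0$, and otherwise it occurs at most $N_k\le k/20$ times. The total is at most $k/4$, which proves the claim.

Fact 2 now holds for every $k$. On $[-4,4]$ one has $f^\circ(x;1)=2(x-5)\le-2$. ∎

When $\log\rho$ is Lipschitz, this instance also satisfies (2). Hence $C_{\rm Step}$ cannot be dropped from Theorem 3.5.

## 5 Discussion

Raising the precision only after an inconclusive comparison does not guarantee convergence. The incumbent is selected for its low estimate, so comparisons against it can look conclusive while being wrong. The frame may then shrink faster than the noise.

Once the noise is tied to the step length, two short lemmas replace the six preliminary results of [1]. The three convergence theorems become statements about a single run. They need no independence between estimates, and ties are handled by the same counting argument as distinct values.

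The result proved here is weaker than the statement of [1], as Theorem 4.1 shows it must be. It is not shown that $C_{\rm Tie}$ is necessary, or that the rate in $C_{\rm Step}$ is the weakest possible. The safeguard (3) preserves $C_{\rm Dp}$ but not $C_{\rm Mp}$, so for MpMads the condition $C_{\rm Step}$ remains an assumption on the run. Finally, the counterexample does not settle the two particular configurations tested in [1], namely DpMads with its re-estimating Search and MpMads with an exponentially decreasing $\rho$.

## References

[1] S. Alarie, C. Audet, P.-Y. Bouchet and S. Le Digabel. Optimization of noisy blackboxes with adaptive precision. arXiv:1911.05846, 2019.

[2] S. Alarie, C. Audet, P.-Y. Bouchet and S. Le Digabel. Optimization of stochastic blackboxes with adaptive precision. *SIAM J. Optim.* 31(4):3127–3156, 2021.

[3] E. J. Anderson and M. C. Ferris. A direct search algorithm for optimization with noisy function evaluations. *SIAM J. Optim.* 11(3):837–857, 2001.

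[4] D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.* 6(1):30–41, 2002.

[5] C. Audet, P.-Y. Bouchet and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

[6] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.* 17(1):188–217, 2006.

[7] C. Audet, K. J. Dzahini, M. Kokkolaras and S. Le Digabel. StoMADS: Stochastic blackbox optimization using probabilistic estimates. arXiv:1911.01012, 2019.

[8] X. Chen and C. T. Kelley. Optimization with hidden constraints and embedded Monte Carlo computations. *Optim. Eng.* 17(1):157–175, 2016.

[9] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[10] A. Ding, F. Rinaldi and L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. arXiv:2509.14505, 2025.

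[11] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[12] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[15] A. Palmieri, F. Rinaldi and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

[16] E. Polak and M. Wetter. Precision control for generalized pattern search algorithms with adaptive precision function evaluations. *SIAM J. Optim.* 16(3):650–669, 2006.

[17] F. Rinaldi, L. N. Vicente and D. Zeffiro. Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing. arXiv:2202.11074, 2022.

[18] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41(5):1410–1429, 1970.

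[19] S. Shashaani, C. Cartis and K. J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part II: a new pathwise analysis with randomized subspaces. arXiv:2611.18174, 2026.

[20] Z. Zhou and X. Jiang. Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence. arXiv:2609.04636, 2026.
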